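# Between the Normal Formula and Scarf's Rule: A Limit Theorem for Newsvendors with Moment Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A newsvendor orders once for a season of $n$ periods. Given the past, the demand distribution in each period is only known to lie in a fixed set, specified by the mean, the variance and finitely many other piecewise polynomial moments. For every such set, we determine the worst-case expected profit and the optimal safety stock to order $\sqrt n$ as $n\to\infty$. The answer depends on the additional moments through just two numbers, which we call the tail semivariances. These index a family of loss functions that runs from the normal loss function to Scarf's bound and is computed from ordinary differential equations. The error in the profit is $O(\log n)$ for nonnegative demand and $O(n^{1/4})$ in general. When the tail semivariances are equal, the limit has a closed form. When demand is nonnegative and the critical fractile is at most $\frac12$, the limiting policy is the normal policy with the fractile divided by a constant between $1$ and $\sqrt{\pi/2}$. The results extend to a newsvendor who minimizes Conditional Value-at-Risk.

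## 1 Introduction

The demand that an order has to cover is usually a sum, accumulated over the days of a season or a lead time. There are two standard ways to set the safety stock for such a sum. The first appeals to the central limit theorem and treats the total as normal. The second applies the rule of Scarf [13] to the mean and variance of the total, as Gallego [6] does for lead time demand. Both give a safety stock proportional to $\sqrt n$, but the constants can be far apart. At a critical fractile of $0.025$, the first orders $1.96$ standard deviations below the mean, and the second orders $3.04$ below it.

Neither method answers the question of an ambiguity-averse newsvendor who knows a few moments of daily demand. Scarf's rule ignores that the total is a sum. The central limit theorem need not hold uniformly over the distributions that match the moments. What safety stock should this newsvendor hold, and which moments are worth knowing?

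For a single period, Natarajan, Sim and Uichanco [9] show that knowledge of asymmetry can make Scarf's rule much less conservative. They solve the model with known mean, variance and semivariance in closed form, and treat finer partitions by conic programming. The semivariance of a sum is not determined by the semivariances of its terms, however. It is therefore unclear whether this information keeps any value after aggregation.

We study the question when the moments are known conditionally on the past. This is the model of repeated ambiguity of Epstein and Schneider [4]. Xin and Goldberg [14] discuss dynamic moment models in inventory control. A different line of work assumes independent demands; see Postek et al. [11] for known range and mean absolute deviation, and Li and Prokhorov [8] for known mean and variance.

The closest limit theorem is that of Peng [10], whose method of comparing a dynamic program with a smooth solution of its limiting equation we borrow. With a known variance, his theorem gives the normal formula. It requires the squared demand to be uniformly integrable over the ambiguity set. This fails for Scarf's model, and for the semivariance model except in a boundary case. Limits with jumps have been obtained by Bayraktar and Munk [1] and Hu et al. [7], where the jumps come from stable laws of index below two. In our setting the variance is finite and known, yet jumps survive at the scale $\sqrt n$. Our contributions are as follows:

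1. *One limit theorem for all piecewise polynomial moment models:* Suppose that the conditional mean, the conditional variance and finitely many other piecewise polynomial moments are known and are the same in each period. We show that the worst-case expected shortage, divided by $\sqrt n$, converges uniformly. The limit depends only on two tail semivariances $(\theta_+,\theta_-)\in[0,1]^2$, and it determines them. No constraint qualification is needed.

2. *A family joining the normal formula to Scarf's rule:* We solve the nonlocal equation for the limit by reducing it to ordinary differential equations. The point $(0,0)$ gives the normal loss function and $(1,1)$ gives Scarf's bound. On the diagonal between them, the limit is given by the mean of a noncentral chi variable with $1/(1-\theta_+)$ degrees of freedom.

3. *The lasting value of asymmetry information:* With unrestricted support, knowing the skewness leaves Scarf's bound unchanged in the limit, while knowing the semivariance improves it. We also compute the effect of semivariance for nonnegative demand, on both the worst and the best case.

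4. *Simple policies for nonnegative demand:* For fractiles up to $\frac12$, the limiting order is a normal quantile at an adjusted fractile. In the example above, it lies between $1.95$ and $2.06$ standard deviations below the mean, even if only the mean and variance are known. As the fractile tends to one, the ratio of the limiting safety factor to Scarf's tends to $\sqrt{\theta_+}$.

Section 2 treats the risk-neutral newsvendor and Section 3 the risk-averse one. Appendix A analyzes one period of a general moment model, and Appendix B contains the remaining proofs.

## 2 Risk-Neutral Newsvendor with a Long Season

The newsvendor buys $q$ units at unit cost $c>0$ and sells them at unit price $p>c$. The demands $\tilde d_1,\dots,\tilde d_n$ have mean $\mu>0$ and standard deviation $\sigma>0$. Write $\tilde x_t=(\tilde d_t-\mu)/\sigma$.

A *moment model* is a nonempty set of probability distributions on $\Re$ of the form

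$$\mathbb F=\{F:\ g\text{ is }F\text{-integrable and }\mathrm E_F\,g(\tilde x)=m\}.$$

Here $g$ is a finite-dimensional vector function that is polynomial on each of finitely many intervals, possibly single points, that partition $\Re$. Its first three coordinates are $1,x,x^2$, with prescribed values $1,0,1$. This covers skewness, kurtosis, semivariance and the partitioned moments of [9]. It also covers nonnegative demand, by requiring the indicator of $\{x<-\mu/\sigma\}$ to have expectation zero.

A demand process is *admissible* if the conditional distribution of each $\tilde x_t$, given $\tilde x_1,\dots,\tilde x_{t-1}$, belongs to $\mathbb F$ almost surely. Define

$$V_n(y)\triangleq\sup\ \mathrm E(\tilde x_1+\dots+\tilde x_n-y)_+,$$

where the supremum is over admissible processes. The worst-case expected profit is

$$\Pi_n(q)=pn\mu-cq-p\sigma V_n\Big(\frac{q-n\mu}{\sigma}\Big).\tag{2.1}$$

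We optimize over all real $q$. The resulting orders are positive for large $n$.

### 2.1 Tail Semivariances

We define the upper and lower *tail semivariances* of the model by

$$\theta_\pm\triangleq\lim_{R\to\infty}\ \sup_{F\in\mathbb F}\ \mathrm E_F\big(\tilde x^2;\ \pm\tilde x>R\big),\qquad \theta=(\theta_+,\theta_-).$$

They are the largest shares of the variance that can be carried by arbitrarily remote events on each side of the mean. Following [9], let $s=\mathrm E\,\tilde x_+^2-\mathrm E(-\tilde x)_+^2$ denote the normalized semivariance.

**Proposition 2.1.** *Whenever the following models are nonempty, their tail semivariances are as shown.*

| Known besides $\mu$ and $\sigma$ | Unrestricted support | Nonnegative demand |
|---|---|---|
| Nothing | $(1,1)$ | $(1,0)$ |
| Semivariance $s$ | $\big(\frac{1+s}2,\frac{1-s}2\big)$ | $\Big(1-\frac{(1-s)\mu^2}{2\mu^2-(1-s)\sigma^2},\,0\Big)$ |
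| Skewness | $(1,1)$ | $(0,0)$ |
| Kurtosis | $(0,0)$ | $(0,0)$ |

*If the additional moment is $\mathrm E|\tilde x|$ and the support is unrestricted, then $\theta_+=\theta_-=1-(\mathrm E|\tilde x|)^2$.*

*Proof.* See Appendix B.

### 2.2 The Limiting Loss Function

The limiting equation has a simple interpretation. In each period nature has one unit of variance to spend. Variance spent on small fluctuations earns the local curvature of the loss function $\Lambda$. Variance spent on a rare jump earns at best

$$\mathcal K\Lambda(z)\triangleq\sup_{h\ne0}\ \frac{2\big(\Lambda(z+h)-\Lambda(z)-h\Lambda'(z)\big)}{h^2}\ \ge\ \Lambda''(z).$$

Let $z$ be the normalized safety stock. When $z>0$, the useful jump in demand is upward, and only a share $\theta_+$ of the variance can be spent on it. When $z<0$, it is downward. This suggests the equation

$$\Lambda(z)-z\Lambda'(z)=(1-\theta_\pm)\Lambda''(z)+\theta_\pm\,\mathcal K\Lambda(z)\qquad\text{for }\pm z\ge0.\tag{2.2}$$

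We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 2.1.** *For each $\theta\in[0,1]^2$, equation (2.2) has exactly one $C^2$ solution $\Lambda_\theta$ such that $\Lambda_\theta(z)-(-z)_+\to0$ as $|z|\to\infty$. It has the following properties.*

*(i) $\Lambda_\theta(z)=\int(t-z)_+w(t)\,dt$, where $w$ is a positive Lipschitz probability density with mean zero, increasing on $(-\infty,0]$ and decreasing on $[0,\infty)$.*

*(ii) $\Lambda_\theta$ is nondecreasing in $\theta_+$ and in $\theta_-$, and*

$$\Lambda_{0,0}(z)=\phi(z)-z\Phi(-z),\qquad \Lambda_{1,1}(z)=\tfrac12\big(\sqrt{1+z^2}-z\big).$$

*(iii) The distribution function $H_\theta$ of $w$ satisfies $z^2(1-H_\theta(z))\to\theta_+/4$ and $z^2H_\theta(-z)\to\theta_-/4$ as $z\to\infty$.*

*Proof.* See Appendix B.

The proof is constructive. The optimal jumps pair each point $a(r)>0$ with a point $-b(r)<0$, where $r>0$ is a parameter. With $\gamma_\pm=1-\theta_\pm$ and $D=2+r^2+ab$, the pairs solve

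$$(a^2-r^2)\,a'=\frac{2\gamma_+r(a+b)}D,\qquad (b^2-r^2)\,b'=\frac{2\gamma_-r(a+b)}D,\qquad \kappa'=-\frac{2r\kappa}D,\tag{2.3}$$

starting from $a(0)=b(0)=0$. The density is

$$w(a)=\kappa\Big(1-\frac{r(a+b)}{Da'}\Big),\qquad w(-b)=\kappa\Big(1-\frac{r(a+b)}{Db'}\Big),\tag{2.4}$$

and $\kappa(0)$ is fixed by $\int w=1$.

### 2.3 Worst-Case Profit and Optimal Order

Our main result follows. Let $\varepsilon_n=\log(2n)$ if $\theta_+\theta_-=0$, as is always the case for nonnegative demand. Let $\varepsilon_n=n^{1/4}$ otherwise.

**Theorem 2.2.** *Consider any moment model, with tail semivariances $\theta$. There is a constant $K$, depending only on the model, such that for all $n\ge1$ and $y\in\Re$,*

$$-K\varepsilon_n\ \le\ V_n(y)-\sqrt n\,\Lambda_\theta\big(y/\sqrt n\big)\ \le\ K\log(2n).$$

*Proof.* See Appendix B.

By Theorem 2.1(iii), two models have the same limit if and only if they have the same tail semivariances. In particular, the limit is the normal loss function exactly when $\theta=(0,0)$. Define

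$$I_\theta(z)\triangleq\Lambda_\theta(z)-z\Lambda_\theta'(z)=\int_z^\infty t\,w(t)\,dt.$$

**Corollary 2.1.** *Fix a moment model, and let $\beta=1-\frac cp$ and $z_\beta=H_\theta^{-1}(\beta)$. As $n\to\infty$,*

$$\max_q\Pi_n(q)=(p-c)n\mu-p\sigma\sqrt n\,I_\theta(z_\beta)+O(\varepsilon_n).$$

*The order $\hat q_n=n\mu+\sigma\sqrt n\,z_\beta$ attains this value up to $O(\varepsilon_n)$, and every optimal order equals $\hat q_n+o(\sqrt n)$.*

*Proof.* See Appendix B.

The newsvendor thus acts as if standardized total demand had the distribution $H_\theta$. For $\theta=(1,1)$, this is the scaled $t$-distribution with two degrees of freedom that is known to reproduce Scarf's rule (see Das et al. [2]).

### 2.4 Closed Forms

For nonnegative demand, the lower part of $H_\theta$ is exactly Gaussian. We can also identify the best case.

**Theorem 2.3.** *Consider a moment model with $\theta_-=0$. Let $C=\sqrt{2\pi}\,\Lambda_\theta(0)$.*

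*(i) The constant $C$ is nondecreasing in $\theta_+$ and lies in $[1,\sqrt{\pi/2}]$. For $z\le0$, we have $H_\theta(z)=C\Phi(z)$ and $I_\theta(z)=C\phi(z)$. Hence*

$$\hat q_n=n\mu+\sigma\sqrt n\,\Phi^{-1}(\beta/C)\qquad\text{if }\beta\le C/2.$$

*(ii) If the supremum defining $V_n(y)$ is replaced by an infimum, its value is $t\Lambda_{0,0}(y/t)+O(\log(2n))$ uniformly in $y$, where $t=\sqrt{(1-\theta_+)n}$. For $t=0$, the main term is read as $(-y)_+$.*

*Proof.* See Appendix B.

When the tail semivariances are equal, the whole loss function is explicit.

**Theorem 2.4.** *Suppose $\theta_+=\theta_-<1$, and let $\delta=1/(1-\theta_+)$. Then*

$$2\Lambda_\theta(z)+z=\sqrt{\frac2\delta}\ \frac{\Gamma(\frac{\delta+1}2)}{\Gamma(\frac\delta2)}\ {}_1F_1\Big(-\frac12;\frac\delta2;-\frac{\delta z^2}2\Big).$$

*For integer $\delta$, this equals $\mathrm E\|z\boldsymbol e_1+\tilde{\boldsymbol u}/\sqrt\delta\|$, where $\tilde{\boldsymbol u}$ is standard normal in $\Re^\delta$.*

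*Proof.* See Appendix B.

The normal formula is the case of dimension one, and Scarf's formula is the limit of infinite dimension. With unrestricted support, knowing that $s=0$ gives dimension two, and knowing the mean absolute deviation gives dimension $1/(\mathrm E|\tilde x|)^2$. The values of $\Lambda_\theta(0)$ in dimensions $1$, $2$ and $\infty$ are about $0.399$, $0.443$ and $0.5$.

In this balanced case the optimal jump is from $z$ to $-z$. The resulting generator is, up to scale, that of the Dunkl martingale studied by Gallardo and Yor [5]. For $\theta=(1,1)$, it is that of the parabolic Azéma martingale (see Émery [3]).

### 2.5 Comparing Policies

For one period, the rule of thumb in [9] compares the critical fractile with $\frac12(1+s)$. For a long season with nonnegative demand, Theorem 2.3 replaces this threshold by $C/2$. The newsvendor orders above the mean if $\beta>C/2$ and below it if $\beta<C/2$. In the semivariance model the threshold is still nondecreasing in $s$, but it is now confined to $[0.5,0.627]$.

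Asymmetry has a larger effect at high fractiles. By Theorem 2.1(iii), the ratio of $z_\beta$ to Scarf's safety factor tends to $\sqrt{\theta_+}$ as $\beta\to1$. For nonnegative demand with $\mu=2\sigma$ and $s=0$, we have $\theta_+=3/7$. In this limit, knowing the semivariance saves about 35% of the safety stock.

The next result gives a guarantee with explicit constants for every $n$. It also shows that the heavy upper tail is not caused by dependence between periods.

**Proposition 2.2.** *(i) Suppose that the model prescribes the semivariance $s$. Let $\bar\theta=(\frac{1+s}2,\frac{1-s}2)$ and $t=(n+1+\frac14\log n)^{1/2}$. Then $V_n(y)\le t\Lambda_{\bar\theta}(y/t)$ for all $n\ge1$ and $y\in\Re$.*

*(ii) Let $V_n^{\rm iid}$ be defined like $V_n$, using only independent and identically distributed demands. In any moment model with $\theta_+>0$,*

$$\lim_{z\to\infty}\ \liminf_{n\to\infty}\ \frac{V_n^{\rm iid}(z\sqrt n)}{V_n(z\sqrt n)}=1.$$

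*Proof.* See Appendix B.

## 3 Risk-Averse Newsvendor with a Long Season

Let $\tilde d=\tilde d_1+\dots+\tilde d_n$. For a benchmark $M$ and a level $\alpha\in(0,1)$, the ambiguous Conditional Value-at-Risk used in [9] is

$$\mathrm{AmCVaR}_\alpha(q)=\inf_{v\in\Re}\Big\{v+\frac1{1-\alpha}\sup\mathrm E\big(M-p\min\{\tilde d,q\}+cq-v\big)_+\Big\}.$$

We take the supremum over admissible processes.

**Theorem 3.1.** *Fix a moment model, and let $\beta=(1-\alpha)(1-\frac cp)$ and $z_\beta=H_\theta^{-1}(\beta)$. As $n\to\infty$,*

$$\min_q\mathrm{AmCVaR}_\alpha(q)=M-(p-c)n\mu+\frac{p\sigma\sqrt n}{1-\alpha}\,I_\theta(z_\beta)+O(\varepsilon_n).$$

*The order $n\mu+\sigma\sqrt n\,z_\beta$ attains this value up to $O(\varepsilon_n)$. If demand is nonnegative and $\alpha\ge\frac12$, then $z_\beta=\Phi^{-1}(\beta/C)$ and $I_\theta(z_\beta)=C\phi(z_\beta)$.*

*Proof.* See Appendix B.

The adjusted fractile $\beta$ is the one found in [9] for the single-period mean-variance model. As $\beta\to0$, that model's safety factor is of order $-\beta^{-1/2}$. For a long season with nonnegative demand, the limiting factor is only of order $-\sqrt{\log(1/\beta)}$. Much of the conservatism of the risk-averse mean-variance policy thus disappears once total demand is modeled as a sum.

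## 4 Conclusion

We have solved, to order $\sqrt n$, the single-order newsvendor problem in which the conditional mean, variance and finitely many piecewise polynomial moments are known in each period. Whatever the additional moments are, only two tail semivariances survive aggregation. They place the model between the normal formula and Scarf's rule, and they give a common scale for comparing different kinds of demand information.

The constant in Theorem 2.2 depends on the model, and we do not claim that its error rates are optimal. For independent demands, our upper bounds on the shortage remain valid, but we have shown them to be sharp only in the tail.

## Appendix A General Moment Model

Fix a moment model. From now on, $K$ denotes a constant that depends only on the model and may change from line to line. All measures are nonnegative. For a measure $G$, write $\nu_G(dx)=x^2G(dx)$. This is a probability measure when $G\in\mathbb F$.

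We use the theorem of Richter [12]: if $g$ is integrable with respect to a finite measure on a Borel set, then some finitely supported measure on that set gives $g$ the same integral.

Among the finitely supported members of $\mathbb F$, choose $F_0$ whose support $Z$ maximizes the dimension of $W=\operatorname{span}g(Z)$. Let $J=\{x:g(x)\in W\}$. Every $F\in\mathbb F$ is concentrated on $J$. Otherwise, Richter's theorem, applied on $J$ and on its complement, would give a finitely supported member with an atom outside $J$. Averaging it with $F_0$ would enlarge $W$.

Since $F_0$ has positive weights on $Z$, there is $\rho>0$ such that every vector of $W$ within distance $\rho$ of $m$ is the moment vector of a measure on $Z$.

Let $\mathcal C$ be the closed convex cone generated by $g(J)$, and let $N$ be the subspace $\mathcal C\cap(-\mathcal C)$. By separation, $e\in N$ if and only if $v\cdot e=0$ for every $v$ such that $v\cdot g\ge0$ on $J$. In particular, the $x^2$ coordinate vanishes on $N$. The first lemma repairs small violations of the moment constraints, and shows that violations in $N$ cost nothing.

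**Lemma A.1.** *Let $G$ be a measure on $J$ with $g$ integrable and $\int x^2dG=1$. Let $\eta$ be the distance from $m-\int g\,dG$ to $N$. For every $\epsilon>0$, the set $\mathbb F$ contains a distribution*

$$(1-\lambda)(G+G_2)+\lambda G_1,$$

*where $0\le\lambda\le\min\{1,(\eta+\epsilon)/\rho\}$, the measure $G_1$ is supported on $Z$, and $\int x^2dG_2\le\epsilon$.*

*Proof.* Let $e_0$ be the point of $N$ nearest to $m-\int g\,dG$. Since $e_0\in\mathcal C$, there is a finitely supported $G_2$ on $J$ with $\|\int g\,dG_2-e_0\|\le\epsilon$. Hence $\int x^2dG_2\le\epsilon$. The residual $e=m-\int g\,d(G+G_2)$ lies in $W$ and has norm at most $\eta+\epsilon$. If $e=0$, take $\lambda=0$. Otherwise take $\lambda=\|e\|/(\|e\|+\rho)$, and let $G_1$ have moment vector $m+\rho e/\|e\|$. □

Choose $r_0\ge1$ so that $Z\subset(-r_0,r_0)$, the function $g$ is polynomial on each of $[r_0,\infty)$ and $(-\infty,-r_0]$, and $J$ either contains or misses each of these half-lines. This is possible because $J$ is, piece by piece, a zero set of polynomials.

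Call the right side *free* if $[r_0,\infty)\subset J$ and all coefficients of $g$ of degree at least three on this half-line lie in $N$. Define a free left side in the same way.

For $R\ge r\ge r_0$, to *collapse* $(r,\infty)$ to $R$ means to replace the part of $F$ on $(r,\infty)$ by an atom at $R$ with the same second moment. On a free side, only the terms of degree zero and one change modulo $N$. For $F\in\mathbb F$, the moment vector therefore changes, modulo $N$, by at most

$$K\big(\mathrm E_F(\tilde x;\tilde x>r)+1/R\big)\le 2K/r.\tag{A.1}$$

**Lemma A.2.** *A side with positive tail semivariance is free. Moreover, for every $F\in\mathbb F$ and $R\ge0$,*

$$\int\min\{(\pm x)_+,R\}\,d\nu_F\le\theta_\pm R+K.\tag{A.2}$$

*Proof.* By symmetry, consider the right side, and suppose first that it is not free. Then either $J$ is bounded above, or some $v\cdot g$ is nonnegative on $J$ and has degree at least three on $[r_0,\infty)\subset J$. In the second case $x_+^3\le K(1+v\cdot g(x))$ on $J$. In both cases $\mathrm E_F\,\tilde x_+^3\le K$ on $\mathbb F$, so $\theta_+=0$ and (A.2) holds.

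Now suppose that the side is free, and let $r\ge r_0$. Collapse $(r,\infty)$ to $R'$ and apply Lemma A.1. This gives $F'\in\mathbb F$ with $\nu_{F'}(\{R'\})\ge\nu_F((r,\infty))-\lambda$. Letting $R'\to\infty$ and $\epsilon\to0$, and using (A.1), we obtain

$$\nu_F((r,\infty))\le\theta_++K\,\mathrm E_F(\tilde x;\tilde x>r).$$

Integrate over $r\in[0,R]$, using the trivial bound $1$ for $r<r_0$. Since $\int_0^\infty\mathrm E_F(\tilde x;\tilde x>r)\,dr\le1$, (A.2) follows. □

For every $R>0$, the definition of $\theta_+$ provides $F\in\mathbb F$ satisfying the first inequality below. The second then follows from (A.2):

$$\nu_F((R,\infty))\ge\theta_+-\frac1R,\qquad\int_{(0,R]}x\,d\nu_F\le K.\tag{A.3}$$

**Lemma A.3.** *Let $\psi\ge0$ be $L$-Lipschitz, with $L>0$. Suppose that $\psi(x)\le\psi(0)$ for $x\le0$, and that $\psi$ attains its maximum $\psi^*$ at some $h\ge0$. Then*

$$-KL-K\sqrt{L\psi^*}\ \le\ \sup_{F\in\mathbb F}\int\psi\,d\nu_F-\big((1-\theta_+)\psi(0)+\theta_+\psi^*\big)\ \le\ KL.$$

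*The square root can be omitted if $\theta_+\theta_-=0$. The mirror statement holds with $\theta_-$.*

*Proof.* Let $\Delta=\psi^*-\psi(0)$. We have $\psi(x)\le\psi(0)+L\min\{x_+,\Delta/L\}$, so (A.2) gives the upper bound. If $\theta_+=0$, the lower bound follows by taking $F_0$, which has bounded support.

Suppose $\theta_+>0$, and put $R=\max\{h,r_0\}$. Then $\Delta\le LR$ and $\psi(R)\ge\psi^*-Lr_0$. Take $F$ as in (A.3), and collapse $(R,\infty)$ to $R$. If $\theta_->0$, also collapse $(-\infty,-r)$ to $-r$, where $r=\max\{r_0,\sqrt{\psi^*/L}\}$. Call the result $G$.

If $\theta_-=0$, then $\int(-x)_+d\nu_F\le K$ by (A.2), and all terms involving $r$ below are absent. By (A.3) and the Lipschitz condition,

$$\int\psi\,d\nu_G\ \ge\ \psi(0)+\Big(\theta_+-\frac1R\Big)\Delta-KL-Lr\ \ge\ \psi(0)+\theta_+\Delta-KL-Lr.$$

Apply Lemma A.1 to obtain $F'\in\mathbb F$, with $\lambda\le K(1/R+1/r+\epsilon)$ by (A.1). The measure $\nu_{F'}-(1-\lambda)\nu_G$ has mass $\lambda$. All but $\epsilon$ of this mass lies on $Z$, where $\psi\ge\psi(0)-Lr_0$. Hence

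$$\int\psi\,d\nu_{F'}\ge\int\psi\,d\nu_G-\lambda(\Delta+Lr_0)-\epsilon\psi^*.$$

Let $\epsilon\to0$. The total loss is at most $K(L+Lr+\psi^*/r)$, which gives the claim. □

## Appendix B

### B.1 Proof of Proposition 2.1

Consider a two-point distribution with fixed mean and variance whose upper atom tends to infinity. Its lower atom tends to the mean, and the second moment carried by the upper atom tends to the variance. Call this an *escaping* distribution. Such distributions and their mirror images give the first row of the table. The zero entries follow from the bound on the support, or from Markov's inequality.

**Semivariance.** Let $m_\pm=(1\pm s)/2$. Clearly $\theta_\pm\le m_\pm$. With unrestricted support, place second moment $m_+$ at $R$, second moment $m_-$ at $-Rm_-/m_+$, and the remaining probability at zero. This is feasible for large $R$, so $\theta_\pm=m_\pm$.

For nonnegative demand, put $k=\mu/\sigma$. Since $\tilde x\ge-k$, we have $1>\Pr(\tilde x<0)\ge m_-/k^2$ and $\mathrm E\,\tilde x_+=\mathrm E(-\tilde x)_+\ge m_-/k$. For large $R$, the Cauchy–Schwarz inequality gives

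$$\mathrm E(\tilde x^2;0<\tilde x\le R)\ge\frac{(m_-/k-1/R)^2}{1-m_-/k^2}.$$

Thus $\theta_+\le1-m_-k^2/(k^2-m_-)$, which is the stated value. To attain it, put probability $m_-/k^2$ at $-k$. On the remaining probability, use an escaping distribution with the mean and variance that the constraints require.

**Mean absolute deviation.** Let $e=\mathrm E|\tilde x|$. For large $R$, we have $\mathrm E(\tilde x^2;|\tilde x|\le R)\ge(e-1/R)^2$, so $\theta_\pm\le1-e^2$. For equality, mix with equal weights an atom at $-e$ and an escaping distribution with mean $e$ and variance $2(1-e^2)$. Reflect this for $\theta_-$.

**Skewness with unrestricted support.** The model contains a standardized gamma, reflected gamma or normal distribution. Hence $J$ is an infinite zero set of polynomials, so $J=\Re$. Since $g(\pm x)/x^3\to\pm(0,0,0,1)$ as $x\to\infty$, this direction lies in $N$. Lemma A.1 applies with $\eta=0$ to any escaping distribution with mean zero and variance one, and to its mirror image. Thus $\theta=(1,1)$. □

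### B.2 Proof of Theorem 2.1

We solve (2.3), taking $a\equiv r$ if $\gamma_+=0$ and $a>r$ otherwise, and likewise for $b$. Arguments given for the right side apply equally to the left.

**Step 1: Starting the solution.** Put $\xi=a/r$, $\zeta=b/r$ and $\tau=r^2$. With $\log r$ as the independent variable, the system is autonomous:

$$\frac{d\xi}{d\log r}=-\xi+\frac{2\gamma_+(\xi+\zeta)}{(\xi^2-1)(2+\tau(1+\xi\zeta))},\qquad\frac{d\tau}{d\log r}=2\tau,$$

together with the corresponding equation for $\zeta$. If $\gamma_+=0$, fix $\xi=1$ and delete its equation, and likewise for $\zeta$.

For $S\ge0$, let $\xi(S),\zeta(S)\ge1$ solve $\xi^3-\xi=\gamma_+S$ and $\zeta^3-\zeta=\gamma_-S$. By the intermediate value theorem, $\xi(S)+\zeta(S)=S$ for some $S$. This gives an equilibrium $(\xi_0,\zeta_0,0)$, with $\xi_0>1$ if $\gamma_+>0$.

At the equilibrium, the partial derivatives of the right side of the $\xi$ equation with respect to $\xi$ and $\zeta$ are

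$$-1+\frac{\xi_0}S-\frac{2\xi_0^2}{\xi_0^2-1}<-2\qquad\text{and}\qquad\frac{\xi_0}S\in(0,1).$$

By diagonal dominance, the $(\xi,\zeta)$ block of the Jacobian has eigenvalues with negative real parts. The remaining eigenvalue is $2$. The unstable manifold is therefore locally a smooth graph over $\tau$. It gives a solution for small $r$ in which $a/r$ and $b/r$ are smooth functions of $r^2$.

**Step 2: Continuing the solution.** Write $h=a+b$, and let a dot denote $(D/r)\,d/dr$. Define $B_+=h/\dot a>0$ and $B_-=h/\dot b>0$. Then $B_\pm\to0$ as $r\to0$, and (2.3) reads

$$a^2-r^2=2\gamma_+B_+,\qquad b^2-r^2=2\gamma_-B_-,\qquad\dot\kappa=-2\kappa.\tag{B.1}$$

Differentiating the first identity and using $D=2+ah-2\gamma_+B_+$ gives

$$\gamma_+\dot B_+=ah\,\frac{1-B_+}{B_+}-2(1-\gamma_+B_+).\tag{B.2}$$

If $\gamma_+=0$, then $1-B_+=2/(2+ah)>0$. If $\gamma_+>0$, then $E=1-B_+$ satisfies

$$\gamma_+\dot E=(2\gamma_+-ah/B_+)E+2\theta_+.$$

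This is a linear equation with nonnegative forcing, so $E$ stays positive. Hence $0<B_\pm<1$ and $r\le a,b\le\sqrt{r^2+2}$.

When $\gamma_+>0$, (2.3) shows that $a'\to\infty$ as $a\downarrow r$, uniformly for $r$ in compact subsets of $(0,\infty)$. So $a-r$ stays away from zero on such sets. The solution thus exists for all $r>0$, and $a,b$ are increasing bijections of $[0,\infty)$.

**Step 3: The density.** Take $\kappa(0)>0$. As in (2.4), put $w(a)=\kappa(1-B_+)$ and $w(-b)=\kappa(1-B_-)$. Also put

$$I(a)=\kappa(1-\gamma_+B_+)=\gamma_+w(a)+\theta_+\kappa,\qquad I(-b)=\kappa(1-\gamma_-B_-)=\gamma_-w(-b)+\theta_-\kappa.\tag{B.3}$$

Both functions are positive, bounded and continuous on $\Re$. By (B.2), $I'(z)=-zw(z)$. Hence $\int|z|w\le2I(0)$, and we may scale $\kappa$ so that $\int w=1$.

The dot derivative of $\kappa h$ is $w(a)\dot a+w(-b)\dot b$. Together with (B.1), this gives

$$\int_{-b}^aw(t)\,dt=\kappa h,\qquad\int_{-b}^at\,w(t)\,dt=I(-b)-I(a)=\kappa\,\frac{a^2-b^2}2.\tag{B.4}$$

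As $r\to\infty$, we get $\kappa h\to1$. Therefore $\kappa\to0$ and $I(\pm\infty)=0$. It follows that $w$ has mean zero and that $I(z)=\int_z^\infty tw(t)\,dt$. The function $\Lambda(z)=\int(t-z)_+w(t)\,dt$ satisfies the boundary conditions, $\Lambda''=w$ and $\Lambda-z\Lambda'=I$.

**Step 4: Shape of the density.** Suppose $\gamma_+>0$, and regard all quantities as functions of $a$. We have $d\kappa/da=-2(\kappa-w)/h<0$. Differentiating (B.3) gives

$$\gamma_+w'(a)=-P/h,\qquad\text{where }P=ahw-2\theta_+(\kappa-w).$$

Near zero, $B_+\sim rh/(2\xi_0)$, so $P=\kappa rh(\xi_0-\theta_+/\xi_0+o(1))>0$. At a first positive zero of $P$, we would have $w'=0$ and

$$\frac{dP}{da}=w\frac{d(ah)}{da}-2\theta_+\frac{d\kappa}{da}>0,$$

which is impossible. Thus $w$ decreases on $[0,\infty)$. Moreover, $\gamma_+|w'(a)|\le aw(a)\le\int_0^aw\le1$.

Suppose $\gamma_+=0$. Then $w(r)=2\kappa/(2+rh)$ is decreasing, and its derivative is bounded provided that $b'$ is. If $\gamma_-=0$, then $b'=1$. Otherwise $b'$ is bounded on $[0,2]$, and $b'=rh/(DB_-)\le1/B_-$. The left version of (B.2) gives $\dot B_->0$ whenever $r\ge2$ and $B_-\le\frac12$. So $B_-$ is bounded away from zero on $[2,\infty)$, and $b'$ is bounded.

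This proves the properties in (i). Monotonicity of $w$ on each half-line also gives

$$z^2w(z)\le2\int_0^zt\,w(t)\,dt\le2I(0).\tag{B.5}$$

**Step 5: Verifying the equation.** Fix $r>0$. Let $Q$ be the quadratic with second derivative $\kappa(r)$ that is tangent to $\Lambda$ at $a$. By (B.4), it is also tangent at $-b$.

The function $(\Lambda-Q)''=w-\kappa(r)$ is unimodal, and it is negative at $a$ and $-b$. Hence $\Lambda-Q$ is convex on a subinterval of $(-b,a)$ and concave on the two remaining half-lines. Each half-line contains a double zero, so $\Lambda-Q\le0$ on both. Convexity gives the same inequality between them. Therefore

$$\mathcal K\Lambda(a)=\mathcal K\Lambda(-b)=\kappa(r),$$

and each supremum is attained by the jump to the other point. Also $\mathcal K\Lambda(0)=w(0)=I(0)$, since $w$ is largest at zero. Now (B.3) is exactly (2.2).

**Step 6: Uniqueness, monotonicity and tails.** Let $\Lambda_1,\Lambda_2$ be solutions with parameters $\theta^1\le\theta^2$ coordinatewise. Their difference vanishes at infinity. Suppose that $\Lambda_1-\Lambda_2$ has a positive maximum at $z$. At that point,

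$$\Lambda_1'=\Lambda_2',\qquad\Lambda_1''\le\Lambda_2''\le\mathcal K\Lambda_2,\qquad\mathcal K\Lambda_1\le\mathcal K\Lambda_2.$$

Equation (2.2) then gives $\Lambda_1(z)\le\Lambda_2(z)$, a contradiction. This proves uniqueness and monotonicity.

The formula for $\Lambda_{0,0}$ follows by substitution. For $\theta=(1,1)$, we have $a=b=r$, $\kappa=\frac12(1+r^2)^{-1/2}$ and $w(z)=\frac12(1+z^2)^{-3/2}$. This gives $\Lambda_{1,1}$.

Finally, $\kappa h\to1$ and $a/h\to\frac12$. By (B.3) and (B.5), $zI(z)\to\theta_+/2$ as $z\to\infty$. Part (iii) follows from

$$1-H_\theta(z)=\frac{I(z)}z-\int_z^\infty\frac{I(t)}{t^2}\,dt$$

and its mirror image. □

### B.3 Proof of Theorem 2.2 and Corollary 2.1

For a 1-Lipschitz function $u$, define $\mathcal Tu(y)=\sup_{F\in\mathbb F}\mathrm E_F\,u(y-\tilde x)$. This operator is monotone, commutes with the addition of constants, and preserves the Lipschitz bound.

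We have $V_n=\mathcal T^nV_0$, where $V_0(y)=(-y)_+$. Conditioning gives one inequality. For the other, note that $y\mapsto\mathrm E_F\,u(y-\tilde x)$ is 1-Lipschitz for every $F$. Nearly optimal distributions can thus be chosen piecewise constant in $y$, and these choices define an admissible process.

Drop the subscript $\theta$, and put $u_t(y)=t\Lambda(y/t)$ and $z=y/t$ for $t>0$. By Theorem 2.1(ii), $I(0)=\Lambda(0)\le\frac12$. With (B.5), this gives

$$0\le u_t-V_0\le\frac t2,\qquad\partial_tu_t(y)=I(z)\in\big[0,\tfrac12\big],\qquad\partial_t^2u_t(y)=\frac{z^2w(z)}t\in\Big[0,\frac1t\Big].\tag{B.6}$$

Every $F\in\mathbb F$ has mean zero, so Taylor's formula yields

$$\mathrm E_F\,u_t(y-\tilde x)=u_t(y)+\int\psi\,d\nu_F,\qquad\psi(x)=\frac1t\int_0^1(1-v)\,w\Big(z-\frac{vx}t\Big)dv.\tag{B.7}$$

The function $\psi$ is nonnegative and Lipschitz with constant $L=K/t^2$. It satisfies

$$\psi(0)=\frac{w(z)}{2t},\qquad\psi^*=\frac{\mathcal K\Lambda(z)}{2t}\le\frac Kt.$$

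If $z\ge0$, then $\psi(x)\le\psi(0)$ for $x\le0$, because $w$ decreases on $[0,\infty)$. By Step 5 above, the maximum is attained at a nonnegative point. The mirror statements hold if $z\le0$. By (2.2),

$$(1-\theta_\pm)\psi(0)+\theta_\pm\psi^*=\frac{I(z)}{2t}\qquad\text{for }\pm z\ge0.\tag{B.8}$$

Lemma A.3 therefore gives, for $t\ge1$,

$$-Kt^{-3/2}\le\mathcal Tu_t(y)-u_t(y)-\frac{I(z)}{2t}\le Kt^{-2}.$$

The left side improves to $-Kt^{-2}$ if $\theta_+\theta_-=0$.

Take $t=\sqrt k$. By (B.6), $u_{\sqrt{k+1}}(y)=u_t(y)+I(z)/(2t)+O(t^{-3})$, uniformly in $y$. Hence

$$-Kk^{-3/4}\le\mathcal Tu_{\sqrt k}-u_{\sqrt{k+1}}\le Kk^{-1},$$

with $-Kk^{-1}$ on the left if $\theta_+\theta_-=0$. Iterating for $k=1,\dots,n$ gives

$$-K\varepsilon_n\le\mathcal T^nu_1-u_{\sqrt{n+1}}\le K\log(2n).$$

By (B.6), both $|\mathcal T^nu_1-V_n|$ and $|u_{\sqrt{n+1}}-u_{\sqrt n}|$ are at most $\frac12$. This proves the theorem.

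Substituting into (2.1), we obtain, uniformly in $z$,

$$\Pi_n(n\mu+\sigma\sqrt n\,z)=(p-c)n\mu-p\sigma\sqrt n\,\big(\Lambda(z)+(1-\beta)z\big)+O(\varepsilon_n).$$

The function $\Lambda(z)+(1-\beta)z$ is strictly convex and tends to infinity with $|z|$. Its derivative is $H(z)-\beta$, so its minimum is $I(z_\beta)$, attained at $z_\beta$. Since $\varepsilon_n=o(\sqrt n)$, the corollary follows. □

### B.4 Proof of Theorem 2.3

(i) For $z\le0$, (2.2) gives $I=w$. Hence $w'=-zw$, and $w(z)=\Lambda(0)e^{-z^2/2}=C\phi(z)$. The monotonicity of $C$ and its bounds follow from Theorem 2.1(ii).

(ii) Let $\psi\ge0$ be $L$-Lipschitz and vanish at $+\infty$. We claim that

$$\Big|\inf_{F\in\mathbb F}\int\psi\,d\nu_F-(1-\theta_+)\psi(0)\Big|\le KL.$$

For the lower bound, apply (A.2) to the inequality $\psi(x)\ge\psi(0)-\min\{Lx_+,\psi(0)\}-L(-x)_+$. For the upper bound, take $F$ as in (A.3). Then

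$$\int\psi\,d\nu_F\le\Big(1-\theta_++\frac1R\Big)\psi(0)+KL+\sup_{x>R}\psi(x),$$

and we let $R\to\infty$.

Suppose $\theta_+<1$. Use (B.7) with $u_t(y)=t\Lambda_{0,0}(y/t)$ and $t=\sqrt{(1-\theta_+)k}$. The function $\psi$ vanishes at infinity because $u_t$ is Lipschitz. By the claim and (B.6),

$$\inf_F\mathrm E_F\,u_t(y-\tilde x)=u_t(y)+\frac{(1-\theta_+)\phi(z)}{2t}+O(1/k)=u_{\sqrt{(1-\theta_+)(k+1)}}(y)+O(1/k).$$

Now iterate as in Section B.3.

If $\theta_+=1$, the distributions in (A.3) have $\mathrm E_F|\tilde x|\le R^{-1/2}+R^{-1}\to0$. Independent demands with these distributions approach Jensen's lower bound $(-y)_+$. □

### B.5 Proof of Theorem 2.4

The equilibrium in Step 1 of Section B.2 is symmetric, and its unstable manifold is unique. Hence $a=b$ and $w$ is even. The function $f(z)=2\Lambda(z)+z=\int|t-z|w(t)\,dt$ is also even, and (B.4) gives $\mathcal K\Lambda(z)=f'(z)/(2z)$. Equation (2.2) becomes

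$$f''+\frac{\delta-1}zf'+\delta zf'-\delta f=0.$$

The substitution $x=-\delta z^2/2$ turns this into Kummer's equation with parameters $-\frac12$ and $\frac\delta2$. So the stated ${}_1F_1$ is an even solution.

The Wronskian of two solutions on $(0,\infty)$ is a multiple of $z^{1-\delta}e^{-\delta z^2/2}$. For even $C^2$ solutions it tends to zero at the origin. As $\delta\ge1$, it vanishes identically, so $f$ is a multiple of the stated solution. The constant follows from $f(z)/z\to1$ and

$${}_1F_1\big(-\tfrac12;\tfrac\delta2;-x\big)\sim\frac{\Gamma(\delta/2)}{\Gamma((\delta+1)/2)}\sqrt x\qquad(x\to\infty).$$

For integer $\delta$, the result is the standard formula for the mean of a noncentral chi variable. □

### B.6 Proof of Proposition 2.2

(i) Use (B.7) with $\Lambda=\Lambda_{\bar\theta}$. Each $\nu_F$ gives masses exactly $\bar\theta_+$ and $\bar\theta_-$ to the two half-lines. Bounding $\psi$ by $\psi^*$ on one and by $\psi(0)$ on the other, (B.8) gives

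$$\mathcal Tu_t(y)\le u_t(y)+\frac{I(z)}{2t}\le u_{t+1/(2t)}(y).$$

The last step holds because $u_t$ is convex in $t$.

Set $t_0=1/\sqrt2$ and $t_{k+1}=t_k+1/(2t_k)$. Then $V_n\le u_{t_n}$. We have $t_1^2=2$ and $t_{k+1}^2=t_k^2+1+1/(4t_k^2)$. Hence $t_k^2\ge k+1$ for $k\ge1$, and $t_n^2\le n+1+\frac14\log n$. The claim follows because $u_t$ increases with $t$.

(ii) Take $F$ as in (A.3), collapse $(R,\infty)$ to $R$, and apply Lemma A.1 with $\epsilon=1/R$. This gives $F_R\in\mathbb F$ with $\nu_{F_R}(\{R\})\ge\theta_+-K/R$. By the definition of $\theta_+$, we then have $R^2F_R(\{R\})\to\theta_+$.

Draw the $\tilde x_t$ independently from $F_R$, with $R=2z\sqrt n$, and let $\ell=\theta_+/(4z^2)$. The probability that exactly one of them equals $R$ tends to $\ell e^{-\ell}$. On that event, their sum has conditional mean $R(1-\ell+o(1))$. Therefore

$$\liminf_{n\to\infty}\frac{V_n^{\rm iid}(z\sqrt n)}{\sqrt n}\ge\frac{\theta_+}{4z}(1-2\ell)e^{-\ell}.$$

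On the other hand, $V_n^{\rm iid}\le V_n$ and $V_n(z\sqrt n)/\sqrt n\to\Lambda(z)$. Theorem 2.1(iii) gives $\Lambda(z)\sim\theta_+/(4z)$ as $z\to\infty$, which completes the proof. □

### B.7 Proof of Theorem 3.1

The loss equals $v_0+p(q-\tilde d)_+$, where $v_0=M-(p-c)q$. The objective defining $\mathrm{AmCVaR}_\alpha$ decreases in $v$ for $v\le v_0$. We may thus write $v=v_0+p(q-y)$ with $y\le q$, which gives

$$\mathrm{AmCVaR}_\alpha(q)=M+\inf_{y\le q}\Big\{c(q-y)+\frac p{1-\alpha}\Psi(y)\Big\},\qquad\Psi(y)=\sup\mathrm E(y-\tilde d)_+-\beta y.$$

Hence the minimum over $q$ is $M+\frac p{1-\alpha}\min\Psi$, and $\mathrm{AmCVaR}_\alpha(q)\le M+\frac p{1-\alpha}\Psi(q)$. By Theorem 2.2, uniformly in $z$,

$$\Psi(n\mu+\sigma\sqrt n\,z)=-\beta n\mu+\sigma\sqrt n\,\big(\Lambda(z)+(1-\beta)z\big)+O(\varepsilon_n).$$

The term in parentheses has minimum $I(z_\beta)$ at $z_\beta$. This proves the first two statements. If demand is nonnegative and $\alpha\ge\frac12$, then $\beta\le\frac12\le C/2$, and Theorem 2.3(i) applies. □
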